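# Accelerated Decentralized Optimization over One-Way, Bursty Links: a Noisy Contraction Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wireless links often fail in one direction only, and stay down for several rounds. The weight matrix is then symmetric only in expectation, and the network does not preserve averages. We study the minimization of $N$ strongly convex, smooth objectives when each agent observes only a weighted sum of the messages that reach it.

Suppose that the nominal weights are equal, and that the links succeed independently of one another, with symmetric probabilities bounded below. Suppose also that rounds $\tau,2\tau,\ldots$ are independent and that local proximal steps are exact. We give an algorithm that, on every connected graph, reaches root-mean-square error $\epsilon$ in

$$\tilde{\mathcal O}\left(\tau\sqrt{\kappa\Lambda}+\tau\,\frac{\sigma\Lambda}{N}\,\frac{\zeta^2}{\mu^2\epsilon^2}\right)$$

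rounds. Here $\kappa$ is the condition number, $\mu$ the strong convexity constant, $\Lambda$ the inverse spectral gap, $\zeta$ the data heterogeneity, and $\sigma$ the variance-to-mean ratio of a link gain.

For $\tau=1$, the first term is the optimal complexity with perfect links. We show that linear algorithms need the second term on every graph with a common failure probability, in the worst case over the intermediate rounds. A local minimax version holds for nonlinear anonymous algorithms. We also give a line network on which bursts of three rounds make decentralized gradient descent, with a small fixed consensus step size, assign exponentially small weight to most agents.

## I. Introduction

In decentralized learning and inference, $N$ agents minimize $F(x)=\sum_{n=1}^N f_n(x)/N$ by exchanging messages with their neighbors. Fast algorithms for this task rely on a conservation law: what one agent adds to its state, a neighbor subtracts. One-way link failures and non-reciprocal fading break this law.

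Larsson and Michelusi [1] analyzed decentralized gradient descent (DGD) in this situation by treating it as a noisy contraction. For topologies that are independent over time and symmetric in expectation, their bound gives error $\epsilon$ after roughly $\epsilon^{-4}$ rounds. They left open the case of topologies that are dependent over time.

We ask what the best algorithm can achieve on such a network. The answer has two terms. One is the accelerated complexity of a perfect network. The other is a statistical cost of order $\epsilon^{-2}$, inversely proportional to $N$ for a given spectral gap.

The obstacle to acceleration is that momentum amplifies link noise, while the link noise grows with the signal being amplified. We control this feedback with logarithmically many momentum buffers, one for each time scale. They damp every mode of the network at nearly its own frequency.

### A. Literature on Unreliable Links

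With perfect links, $\sqrt{\kappa\Lambda}\log(1/\epsilon)$ rounds are sufficient, and necessary in the worst case [2]. Accelerated algorithms are also known for arbitrarily time-varying [3], randomly activated [4], and Markovian [5] networks. They require every realization of the network to preserve averages.

Linear convergence with one-way losses is possible if the agents identify the senders and keep a state for each link [6], [7], or track the accumulated weights of all agents [8]. We consider receivers that see only a superposition of the messages, as in over-the-air computation [9].

For such receivers, the error of plain consensus averaging was studied in [10], [11]. Asymptotic normality of stochastic approximation schemes was established in [12], [13], for topologies that are independent over time. Finite-time bounds for noisy DGD appear in [1], [9], [14]. To our knowledge, neither an accelerated rate nor a matching lower bound was known in this model. Correlated client availability is known to bias federated learning [15]; we show that a network can amplify such a bias exponentially.

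Several ingredients come from earlier work. Multiple momentum buffers were proposed in [16], and long-memory filters were used against multiplicative gradient noise in [17]. The spectral estimate in Section IV-C follows [18]. The outer iteration is Peaceman–Rachford splitting [19], used for federated learning in [20]. Skipping samples to remove dependence is standard [21]. The replication of agents is a classical argument for anonymous networks [22].

### B. Specific Technical Contributions

1. The main result is the round complexity theorem (Section V), which gives the bound in the abstract. It also covers general fading gains and unequal weights, with an explicit extra factor in the first term.
2. Its key component is an accelerated averaging procedure that tolerates one-way failures (Sections II-B and IV).
3. We prove a matching lower bound on the second term for linear algorithms, and a local minimax bound for deterministic anonymous algorithms (Section VI).
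4. We show that symmetry in expectation does not make DGD consistent under bursts, when the consensus step size is fixed (Section III-C).

The upper bound counts communication rounds and assumes exact local proximal steps. It also requires uncorrelated links and known problem parameters. The upper and lower bounds agree only up to logarithmic factors. The lower bounds do not apply to protocols that use sender identities.

### C. Roadmap

Section II develops two tools. Section III gives the model and the negative result for DGD. Section IV treats averaging, and Section V optimization. Section VI proves the lower bounds, and Section VII concludes.

### D. Notation and Conventions

A bold vector $\mathbf x$ stacks one element $x_n\in\mathbb R^d$ per agent, and $N\times N$ matrices act on the agent index. The norm is Euclidean. We write $\Pi=\mathbf 1\mathbf 1^{\mathsf T}/N$ and $\Pi^\perp=\mathbf I-\Pi$. The columns of $\mathbf I$ are $\mathbf e_n$, and $(\cdot)^\dagger$ is the pseudoinverse. The notation $\tilde{\mathcal O}$ hides powers of logarithms of $\Lambda$ and $\zeta/(\mu\epsilon)$.

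## II. Mathematical Tools

### A. The Proximal Reflection

Let $f$ be $\mu$-strongly convex and $L$-smooth, and let $\kappa=L/\mu$. By the mean Hessian theorem (MHT) of [1], for any $\mathbf x,\mathbf x'$ there is a symmetric $\mathbf A$ such that

$$\mu\mathbf I\preccurlyeq\mathbf A\preccurlyeq L\mathbf I,\qquad \nabla f(\mathbf x)-\nabla f(\mathbf x')=\mathbf A(\mathbf x-\mathbf x').$$

The proximal step $\mathbf x=\operatorname{prox}_{\eta f}(\mathbf v)$ solves $\mathbf x+\eta\nabla f(\mathbf x)=\mathbf v$. Define the reflection $R(\mathbf v)=2\mathbf x-\mathbf v=\mathbf x-\eta\nabla f(\mathbf x)$. The MHT gives

$$R(\mathbf v)-R(\mathbf v')=(\mathbf I-\eta\mathbf A)(\mathbf I+\eta\mathbf A)^{-1}(\mathbf v-\mathbf v').$$

Hence, for $\eta=1/\sqrt{\mu L}$, the reflection is a contraction with the known factor [19]

$$c=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\le 1-\frac1{\sqrt\kappa}.\tag{1}$$

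### B. A Bank of Momentum Buffers

For a given $\Lambda\ge1/2$, put

$$J=\max\{1,\lceil\log_4\Lambda\rceil\},\qquad M=18J,\qquad \theta_j=2^{-j}\quad(j=1,\ldots,J).$$

Consider the following scalar system with input $v_k$, started from rest:

$$b_{j,k}=(1-\theta_j)b_{j,k-1}+x_k,\qquad y_k=\frac1{6J}\sum_{j=1}^Jb_{j,k},\qquad x_{k+1}=x_k-\lambda y_k+v_k.\tag{2}$$

**Momentum Bank Theorem (MBT):** Let $1/\Lambda\le\lambda\le2$, and let $o_k$ denote either $x_k$ or $\sqrt\lambda\,y_k$. For every square-summable input,

$$\sum_k o_k^2\le\frac{M^2}{\lambda}\sum_kv_k^2.\tag{3}$$

If the input is a unit impulse, then

$$\sum_k o_k^2\le\frac{M^2}{\sqrt\lambda}.\tag{4}$$

The essential feature is that (4) holds for all $\lambda$ with the same coefficients. Without momentum, the impulse response has energy of order $1/\lambda$.

#### Proof of the MBT

The transfer functions from $v$ to $x$ and from $v$ to $\sqrt\lambda\,y$ are, respectively,

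$$\frac1{(z-1)(1+\ell(z))}\qquad\text{and}\qquad\frac{\ell(z)}{\sqrt\lambda\,(1+\ell(z))},\tag{5}$$

where

$$\ell(z)=\frac\lambda{6J}\sum_{j=1}^J\frac1{q_j(z)},\qquad q_j(z)=\frac{(z-1)(z-1+\theta_j)}z.$$

*Step 1: A lower bound on $|1+\ell|$.* In this step, allow any $\lambda\in(0,2]$. Let $z=e^{i\omega}$ with $0<\omega\le\pi$, and define

$$r=|z-1|=2\sin(\omega/2),\qquad s=\max\{r,\theta_J\},\qquad A=\frac\lambda{rs}.$$

Direct calculation gives

$$\operatorname{Im}q_j=\theta_j\sin\omega,\qquad|q_j|^2=r^2\big(\theta_j^2+(1-\theta_j)r^2\big).$$

Thus $|q_j|\ge rs/\sqrt2$, and so $|\ell|\le A/4$. If $A\le2$, it follows that $|1+\ell|\ge1/2$.

If $A>2$, then $r<1$ and $\sin\omega\ge\sqrt3\,r/2$. Choose $j$ with $s/2\le\theta_j\le s$. Then

$$\left|\operatorname{Im}\frac1{q_j}\right|\ge\frac{\sqrt3}{2r}\cdot\frac{\theta_j}{\theta_j^2+s^2}\ge\frac1{3rs}.$$

The imaginary parts of all terms of $\ell$ have the same sign. Therefore $|1+\ell|\ge|\operatorname{Im}\ell|\ge A/(18J)$. In both cases,

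$$|1+\ell|\ge\frac{\max\{1,A\}}M.\tag{6}$$

*Step 2: Stability.* The poles are roots of the monic polynomial

$$(z-1)(1+\ell(z))\prod_j(z-1+\theta_j).$$

For $\lambda\in(0,2]$, this polynomial is positive at $z=1$. By (6) and conjugate symmetry, it has no other root on the unit circle either.

As $\lambda\downarrow0$, $J$ of the roots tend to the points $1-\theta_j$. The remaining root is $1-\frac\lambda{6J}\sum_j\theta_j^{-1}+\mathcal O(\lambda^2)$. So all roots lie inside the circle for small $\lambda$. By continuity, they do so for all $\lambda\in(0,2]$.

*Step 3: The two bounds.* Now let $\lambda\ge1/\Lambda$, so that $\theta_J\le\sqrt\lambda$. By (6), the functions in (5) have moduli at most

$$M\min\left\{\frac1r,\frac s\lambda\right\}\qquad\text{and}\qquad\frac M{\sqrt\lambda}\min\left\{1,\frac\lambda{r^2}\right\}.$$

Considering $r\ge\sqrt\lambda$ and $r<\sqrt\lambda$ separately shows that both are at most $M\min\{1/r,1/\sqrt\lambda\}$. Parseval's identity gives (3). Since $r\ge2\omega/\pi$, it also bounds the energy of the impulse response by

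$$\frac{M^2}\pi\int_0^\infty\min\left\{\frac{\pi^2}{4\omega^2},\frac1\lambda\right\}d\omega=\frac{M^2}{\sqrt\lambda}.\qquad\blacksquare$$

## III. The Model, and DGD with Bursty Failures

### A. Communication Network

There are $N\ge2$ agents. In round $t$, agent $m$ broadcasts $y_m$. This message reaches agent $n\ne m$ with a random gain $Q_{t,nm}\ge0$. Agent $n$ obtains only

$$[\mathcal L_t\mathbf y]_n=\sum_{m\ne n}Q_{t,nm}(y_n-y_m).\tag{7}$$

Forming (7) requires the received sum and the total received gain. For on/off links, this is the construction of [1] for unknown success probabilities. We always have $\mathcal L_t\mathbf 1=\mathbf 0$, but in general $\mathbf 1^{\mathsf T}\mathcal L_t\ne\mathbf 0$.

We assume the following about the rounds $t=\tau,2\tau,\ldots$, and nothing about the other rounds.

- **(A1)** The gain matrices in these rounds are mutually independent.
- **(A2)** Their mean gains $W_{nm}$ do not depend on $t$. They are symmetric, define a connected graph, and satisfy $\sum_{m\ne n}W_{nm}\le1$.
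- **(A3)** Within a round, the gains of distinct directed links are uncorrelated, and $\mathsf{Var}\{Q_{t,nm}\}\le\sigma W_{nm}$.

Let $\mathcal L=\mathsf E\{\mathcal L_\tau\}$, and let $1/\Lambda$ be its smallest nonzero eigenvalue. All its eigenvalues are at most 2. Let $w$ be the largest number such that the links with $W_{nm}\ge w$ connect the network. We will use the seminorm

$$\|\mathbf u\|_\dagger^2=\mathbf u^{\mathsf T}\mathcal L^\dagger\mathbf u\le\Lambda\|\Pi^\perp\mathbf u\|^2.$$

The main example is *block failures*. Each directed link is on or off throughout a block of $\tau$ rounds, independently across links and blocks. Suppose the nominal weights all equal $w_0\le1$ and the success probabilities are at least $p$. Then we may take $\sigma=(1-p)w_0$. Since $w\ge pw_0$,

$$\sigma/\sqrt w\le1/\sqrt p\qquad\text{on every graph.}\tag{8}$$

### B. Objectives

Each $f_n:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex and $L$-smooth. Let $x_*$ minimize $F$, let $\mathbf x_*$ stack $N$ copies of $x_*$, and let $f(\mathbf x)=\sum_nf_n(x_n)$. The vector $\mathbf g=\nabla f(\mathbf x_*)$ satisfies $\Pi\mathbf g=\mathbf 0$. We assume $\|\mathbf g\|^2\le N\zeta^2$. The error $\mathcal E$ of an output $\mathbf x$ is defined by

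$$\mathcal E^2=\frac1N\,\mathsf E\{\|\mathbf x-\mathbf x_*\|^2\}.$$

The vector $\mathbf x_{\rm loc}$ of local minimizers satisfies $\|\mathbf x_{\rm loc}-\mathbf x_*\|\le\|\mathbf g\|/\mu$. Hence error $\zeta/\mu$ requires no communication, and for a target error $\epsilon$ we may assume

$$\rho=\frac{\zeta^2}{\mu^2\epsilon^2}\ge1.$$

### C. Bursts Bias DGD

DGD with consensus step size $\gamma$ is

$$\mathbf x_t=\mathbf x_{t-1}-\gamma\mathcal L_t\mathbf x_{t-1}-\eta\nabla f(\mathbf x_{t-1}).\tag{9}$$

Consider a line network, with $N$ divisible by 3. The two links between agents $n$ and $n+1$ are as follows.

- If $n\equiv1\pmod 3$, they are reliable and have gain $1/4$.
- If $n\equiv2\pmod 3$, they are reliable and have gain $1/2$.
- If $n\equiv0\pmod 3$, they have nominal gain $1/2$ and suffer independent block failures with probability $1/2$.

This network satisfies (A1)–(A3), and is symmetric in expectation in every round.

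**Ratchet Theorem:** For each block length $\tau\ge3$, there are constants $\gamma_0,c_0>0$, independent of $N$, with the following property. On this network, with $f_n(x)=(x-a_n)^2/2$ and $0<\gamma\le\gamma_0$,

$$\lim_{\eta\downarrow0}\lim_{k\to\infty}\mathsf E\{\mathbf x_{k\tau}\}=\mathbf 1\sum_n\bar\pi_na_n,$$

where $\bar{\boldsymbol\pi}$ is a probability vector that satisfies

$$\sum_{n\le N-m}\bar\pi_n\le2e^{-c_0\gamma^2m},\qquad 0\le m<N.\tag{10}$$

The proof is in the Appendix. However large the network is, this limit is essentially determined by a bounded number of agents at one end. The effect comes from passing a message through the same link realization repeatedly. Our algorithm avoids it by using only every $\tau$th round.

## IV. Accelerated Averaging

### A. The Algorithm

Fix a positive integer $B$, and let $T=\lceil3M\sqrt\Lambda\rceil$. In one *step*, the agents broadcast the same $\mathbf y$ in $B$ consecutive rounds of the sequence $\tau,2\tau,\ldots$, and average the results. We denote this average by $\hat{\mathcal L}_k\mathbf y$ in step $k$.

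One *phase* maps an input $\mathbf u$ to an output $\mathbf u'$. Starting from rest, the agents compute, for $k=0,\ldots,2T-1$,

$$\begin{aligned}\mathbf b_{j,k}&=(1-\theta_j)\mathbf b_{j,k-1}+\mathbf x_k,\qquad\mathbf y_k=\frac1{6J}\sum_j\mathbf b_{j,k},\\ \mathbf x_{k+1}&=\mathbf x_k-\hat{\mathcal L}_k\mathbf y_k+\begin{cases}\mathbf u/T,&k<T,\\ \mathbf 0,&k\ge T.\end{cases}\end{aligned}\tag{11}$$

They return $\mathbf u'=\frac1T\sum_{k=T+1}^{2T}\mathbf x_k$.

Let $\tilde\Pi\mathbf u$ be the result of $P\ge1$ successive phases, each applied to the output of the preceding one. Computing it takes $2\tau BTP$ rounds.

### B. Bounding the Averaging Error

The relevant network parameter is

$$\Gamma=\max_n\big[(\mathcal L^\dagger)^{1/2}\big]_{nn}.$$

**Noisy Averaging Theorem (NAT):** Assume (A1)–(A3) and $B\ge4\sigma M^2\Gamma$. For a given $\mathbf u$, write $\tilde\Pi\mathbf u=\Pi\mathbf u+\mathbf e^\parallel+\mathbf e^\perp$, where $\mathbf e^\parallel$ is in the range of $\Pi$ and $\mathbf e^\perp$ in that of $\Pi^\perp$. Then $\mathsf E\{\mathbf e^\parallel\}=\mathbf 0$, and

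$$\mathsf E\{\|\mathbf e^\parallel\|^2\}\le\frac{6\sigma M^2}{NBT}\|\mathbf u\|_\dagger^2,\qquad\mathsf E\{\|\mathbf e^\perp\|^2\}\le\frac{4^{-P}}\Lambda\|\mathbf u\|_\dagger^2.\tag{12}$$

#### Proof of the NAT

Consider one phase, and define the noise $\boldsymbol\epsilon_k=(\mathcal L-\hat{\mathcal L}_k)\mathbf y_k$. Given the past, it has zero mean, and its components at different agents are uncorrelated. Its conditional mean square is at most

$$\frac\sigma B\sum_{n\ne m}W_{nm}\|y_{k,n}-y_{k,m}\|^2=\frac{2\sigma}B\,\mathbf y_k^{\mathsf T}\mathcal L\mathbf y_k.\tag{13}$$

Let $V=\sum_{k<2T}\mathsf E\{\|\boldsymbol\epsilon_k\|^2\}$, which is finite.

Along an eigenvector of $\mathcal L$ with eigenvalue $\lambda>0$, the recursion (11) is the system (2). Its input is the sum of the deterministic term in (11) and the noise. The responses to the deterministic term and to the individual noise components $\epsilon_{k,n}$ are mutually orthogonal in mean square.

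We bound the first response by (3). Summing over the eigenvectors gives energy at most $M^2\|\mathbf u\|_\dagger^2/T$. By (4), a unit impulse at agent $n$ produces energy at most $M^2[(\mathcal L^\dagger)^{1/2}]_{nn}$. Consequently, each of the sums

$$\sum_{k<2T}\mathsf E\{\mathbf y_k^{\mathsf T}\mathcal L\mathbf y_k\}\qquad\text{and}\qquad\sum_{k\le2T}\mathsf E\{\|\Pi^\perp\mathbf x_k\|^2\}$$

is at most

$$\frac{M^2}T\|\mathbf u\|_\dagger^2+M^2\Gamma V.\tag{14}$$

Insert (14) into (13). Since $2\sigma M^2\Gamma/B\le1/2$, we obtain

$$V\le\frac{4\sigma M^2}{BT}\|\mathbf u\|_\dagger^2.\tag{15}$$

Thus (14) is at most $2M^2\|\mathbf u\|_\dagger^2/T$. Jensen's inequality and the choice of $T$ now give

$$\mathsf E\{\|\Pi^\perp\mathbf u'\|^2\}\le\frac{2M^2}{T^2}\|\mathbf u\|_\dagger^2\le\frac{\|\mathbf u\|_\dagger^2}{4\Lambda},\qquad\mathsf E\{\|\mathbf u'\|_\dagger^2\}\le\frac14\|\mathbf u\|_\dagger^2.\tag{16}$$

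Iterating (16) proves the second bound in (12).

Since $\Pi\mathcal L=\mathbf 0$, we have $\Pi\mathbf u'-\Pi\mathbf u=\sum_k\alpha_k\Pi\boldsymbol\epsilon_k$, with deterministic $\alpha_k\in[0,1]$. This sum has zero mean. Its mean square is at most $V/N$, because the noise is uncorrelated across agents and steps. Over successive phases, these increments form a martingale. Summing (15) with the help of (16) proves the first bound in (12), as $4\sum_{i\ge0}4^{-i}<6$. $\blacksquare$

### C. The Parameter $\Gamma$ on an Arbitrary Graph

We next show that

$$\Gamma\le\frac{16J}{\sqrt w}.\tag{17}$$

Fix $n$ and $\lambda>0$. Let $\mathbf h$ be the projection of $\mathbf e_n$ onto the eigenvectors with eigenvalues in $(0,\lambda]$. Put $s=h_n=\|\mathbf h\|^2$, and suppose $s>0$.

At most $4/s$ entries of $\mathbf h$ exceed $s/2$. Some entry is negative, since the entries sum to zero. Hence there is a path from $n$, with at most $4/s$ links of weight at least $w$, along which $\mathbf h$ drops by at least $s/2$. By the Cauchy–Schwarz inequality,

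$$\lambda s\ge\mathbf h^{\mathsf T}\mathcal L\mathbf h\ge w\,\frac{(s/2)^2}{4/s}.$$

That is, $s\le4\sqrt{\lambda/w}$.

The eigenvalues in $(\lambda/4,\lambda]$ therefore contribute at most $8/\sqrt w$ to $[(\mathcal L^\dagger)^{1/2}]_{nn}$. Since $J+1$ such intervals cover $[1/\Lambda,2]$, (17) follows.

This is where the square root in (4) matters. On a line with constant weights, the diagonal of $\mathcal L^\dagger$ is of order $N$, whereas $\Gamma=\mathcal O(\log N)$.

## V. Accelerated Optimization

### A. The Algorithm

Let $R$ be the reflection of $f$ with $\eta=1/\sqrt{\mu L}$. Each agent evaluates its own component of $R$ locally. The algorithm is

$$\mathbf u_0=\mathbf x_{\rm loc},\qquad\mathbf u_{k+1}=R(2\tilde\Pi\mathbf u_k-\mathbf u_k),\qquad\mathbf x_{\rm out}=\tilde\Pi\mathbf u_K.\tag{18}$$

Every evaluation of $\tilde\Pi$ uses new rounds. For a noise level $0<\nu\le1/(32\sqrt\kappa\,\Lambda)$, we take

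$$B=1+\left\lfloor\sigma M^2\left(\frac{64J}{\sqrt w}+\frac6{NT\nu}\right)\right\rfloor,\qquad P=\left\lceil\log_4\frac{\sqrt\kappa}{\nu\Lambda}\right\rceil.\tag{19}$$

By (17), the NAT applies. The two bounds in (12) are then at most $\nu\|\mathbf u\|_\dagger^2$ and $\nu\|\mathbf u\|_\dagger^2/\sqrt\kappa$, respectively.

### B. Convergence to a Neighborhood of the Fixed Point

With exact averaging, (18) is a contraction, because $2\Pi-\mathbf I$ is an isometry. Its fixed point is $\hat{\mathbf u}=\mathbf x_*-\eta\mathbf g$. Indeed, $(2\Pi-\mathbf I)\hat{\mathbf u}=\mathbf x_*+\eta\mathbf g$, which $R$ maps back to $\hat{\mathbf u}$. Note that $\Pi\hat{\mathbf u}=\mathbf x_*$, so the fixed point has no bias.

Let $d_k^2=\mathsf E\{\|\mathbf u_k-\hat{\mathbf u}\|^2\}$ and $U_k=\mathsf E\{\|\mathbf u_k\|_\dagger^2\}$. Then

$$d_0\le\frac{2\|\mathbf g\|}\mu,\qquad U_k\le2\Lambda d_k^2+2\eta^2\|\mathbf g\|_\dagger^2.\tag{20}$$

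Apply the NAT conditionally on $\mathbf u_k$. Since $\mathbf e^\parallel$ has zero mean, (1) and Minkowski's inequality give

$$d_{k+1}\le c\sqrt{d_k^2+4\nu U_k}+2\sqrt{\nu U_k/\sqrt\kappa}.$$

By convexity, $(cX+Y)^2\le cX^2+Y^2/(1-c)$. Therefore

$$d_{k+1}^2\le c\,d_k^2+8\nu U_k\le\left(1-\frac1{2\sqrt\kappa}\right)d_k^2+16\nu\eta^2\|\mathbf g\|_\dagger^2,$$

where the last step uses (1), (20), and the condition on $\nu$. Induction gives

$$d_K^2\le e^{-K/(2\sqrt\kappa)}d_0^2+32\sqrt\kappa\,\nu\eta^2\|\mathbf g\|_\dagger^2.$$

A final application of the NAT yields

$$N\mathcal E^2\le d_K^2+2\nu U_K\le\tfrac98d_K^2+4\nu\eta^2\|\mathbf g\|_\dagger^2.$$

Since $\eta^2=1/(\mu^2\kappa)$, we conclude that

$$\mathcal E^2\le\frac{5\zeta^2}{\mu^2}\,e^{-K/(2\sqrt\kappa)}+\frac{40\nu}{\sqrt\kappa}\,\frac{\|\mathbf g\|_\dagger^2}{N\mu^2}.\tag{21}$$

### C. Bounding the Total Number of Rounds

The condition on $\nu$ is costly when $\kappa$ is much larger than $\rho$. We remove this cost by running (18) on the Moreau envelopes

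$$\tilde f_n(x)=\min_v\left\{f_n(v)+\frac{\|v-x\|^2}{2\delta}\right\},\qquad\delta=\frac1{\mu\rho}.$$

The following facts are standard [23]. The envelope has the same minimizer as $f_n$. Its gradient is $\nabla f_n(v)=(x-v)/\delta$, where $v=\operatorname{prox}_{\delta f_n}(x)$. A proximal step on $\tilde f_n$ requires one proximal step on $f_n$.

**Round Complexity Theorem:** Assume (A1)–(A3). Let the objectives be as in Section III-B, and let $\rho=\zeta^2/(\mu\epsilon)^2\ge1$. With exact local proximal steps and the parameters given below, algorithm (18) applied to the envelopes achieves $\mathcal E\le\epsilon$ within

$$C\,\tau J^4\log^2(2\rho)\left[\left(1+\frac\sigma{\sqrt w}\right)\sqrt{\Lambda\min\{\kappa,\rho\}}+\frac{\sigma\Lambda\rho}N\right]\tag{22}$$

rounds, where $C$ is a universal constant. Each agent stores $J+\mathcal O(1)$ vectors in $\mathbb R^d$, and broadcasts at most one per round.

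#### Proof of the Round Complexity Theorem

By the MHT, gradient differences of an envelope have the form $\mathbf A(\mathbf I+\delta\mathbf A)^{-1}(x-x')$. The envelopes therefore have the constants

$$\tilde\mu=\frac\mu{1+\delta\mu}\ge\frac\mu2,\qquad\tilde L=\frac L{1+\delta L},\qquad\tilde\kappa=\frac{\tilde L}{\tilde\mu}\le\min\{\kappa,2\rho\}.$$

Let $\tilde{\mathbf x}_*$ and $\tilde{\mathbf g}$ be their counterparts of $\mathbf x_*$ and $\mathbf g$. The point $\mathbf v=\tilde{\mathbf x}_*-\delta\tilde{\mathbf g}$ satisfies $\nabla f(\mathbf v)=\tilde{\mathbf g}$. Using strong convexity and $\Pi\mathbf g=\Pi\tilde{\mathbf g}=\mathbf 0$,

$$\mu\|\mathbf v-\mathbf x_*\|^2\le(\tilde{\mathbf g}-\mathbf g)^{\mathsf T}(\mathbf v-\mathbf x_*)=\delta(\mathbf g-\tilde{\mathbf g})^{\mathsf T}\tilde{\mathbf g}\le\frac\delta4\|\mathbf g\|^2.$$

The third expression is non-negative, so $\|\tilde{\mathbf g}\|\le\|\mathbf g\|$. Also $\Pi\mathbf v=\tilde{\mathbf x}_*$, so $\|\tilde{\mathbf x}_*-\mathbf x_*\|^2\le N\epsilon^2/4$.

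Now take

$$\nu=\frac{\sqrt{\tilde\kappa}}{1280\rho\Lambda},\qquad K=\left\lceil2\sqrt{\tilde\kappa}\,\ln(160\rho)\right\rceil.$$

This $\nu$ is admissible because $\tilde\kappa\le2\rho$. Apply (21) to the envelopes, with $\|\tilde{\mathbf g}\|_\dagger^2\le N\Lambda\zeta^2$. Each of its two terms is at most $\epsilon^2/8$. The error relative to $\tilde{\mathbf x}_*$ is thus at most $\epsilon/2$, and the triangle inequality gives $\mathcal E\le\epsilon$.

The number of rounds is $2\tau BTP(K+1)$. Here $P=\lceil\log_4(1280\rho)\rceil$, and (19) gives

$$BT=\mathcal O\left(J^4\left(1+\frac\sigma{\sqrt w}\right)\sqrt\Lambda+\frac{J^2\sigma\Lambda\rho}{N\sqrt{\tilde\kappa}}\right).$$

Multiplying these bounds gives (22). $\blacksquare$

### D. Remarks

- For equal nominal weights, (8) reduces (22) to the bound in the abstract.
- If $\rho\le N\sqrt{\min\{\kappa,\rho\}/\Lambda}\,/\sigma$, the first term dominates. For equal nominal weights and constant $p$, the failures then cost only $\tau$ and logarithmic factors.
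- Independent Gilbert–Elliott links are covered in probability. Suppose each link is redrawn from its stationary law with probability $1/\tau_0$ per round. The algorithm uses $S=2BTP(K+1)$ rounds, a number that does not depend on $\tau$. The gains in these rounds can be coupled to independent ones, except on an event of probability at most $N^2Se^{-\tau/\tau_0}$. It therefore suffices that $\tau$ exceed $\tau_0$ by a logarithmic factor.

## VI. Tightness of the Bound

Take any connected graph with independent on/off links. Let the links have a common nominal weight $w_0$ and a common success probability $p\in(0,1)$. Then (A3) holds with equality, for $\sigma=(1-p)w_0$. Let $d=1$ and $f_n(x)=\mu(x-a_n)^2/2$, with $\mathbf a$ non-constant. Define

$$\Sigma=\frac{2\sigma}{N^2}\|\mathbf a\|_\dagger^2=\frac{2\sigma\|\mathbf g\|_\dagger^2}{N^2\mu^2}.$$

Both lower bounds use the same perturbation of the link probabilities. For $\mathbf v\in\mathbb R^N$, let

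$$\xi_{\mathbf v}=\frac1N\mathbf 1^{\mathsf T}\mathcal L_\tau\mathcal L^\dagger\mathbf v.$$

This variable is linear in the gains. It has mean zero and variance $2\sigma\|\mathbf v\|_\dagger^2/N^2$.

Tilt the law of the gain matrix by a density proportional to $e^{-\theta\xi_{\mathbf a}}$. The links remain independent, but their success probabilities change. Let $\mathcal L(\theta)$ be the new mean of $\mathcal L_\tau$. Let $\boldsymbol\pi(\theta)$ be the unique probability vector with $\boldsymbol\pi(\theta)^{\mathsf T}\mathcal L(\theta)=\mathbf 0$. It is smooth in $\theta$, and $\boldsymbol\pi(0)=\mathbf 1/N$.

Differentiate this equation at zero, and multiply from the right by $\mathcal L^\dagger\mathbf v$. Since $\mathcal L'(0)=-\mathsf E\{\xi_{\mathbf a}\mathcal L_\tau\}$ and $\boldsymbol\pi'(0)^{\mathsf T}\mathbf 1=0$, we get

$$\boldsymbol\pi'(0)^{\mathsf T}\mathbf v=\mathsf E\{\xi_{\mathbf a}\xi_{\mathbf v}\}.\tag{23}$$

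In particular, $\psi(\theta)=\boldsymbol\pi(\theta)^{\mathsf T}\mathbf a$ satisfies $\psi'(0)=\Sigma$. The Fisher information of one gain matrix at $\theta=0$ also equals $\Sigma$.

### A. Linear Algorithms

Call an algorithm *linear* if, on these objectives, its output after $t$ rounds is

$$\mathbf x_t=\mathbf a+\sum_{k\ge1}\ \sum_{t_1<\cdots<t_k\le t}c_{t_1\cdots t_k}\,\mathcal L_{t_k}\cdots\mathcal L_{t_1}\mathbf a.\tag{24}$$

The coefficients may depend on $t$ and on the network statistics, but not on $\mathbf a$ or the realized gains. Memory and message length are unrestricted.

This class contains (18). It also contains DGD, diffusion, gradient tracking and their accelerated versions, when they use common predetermined coefficients and start from the local minimizers.

**Linear Lower Bound Theorem:** If the failures are independent over time, every linear algorithm satisfies

$$\mathcal E^2\ge\frac\Sigma{t+2\sigma\Lambda/N}.\tag{25}$$

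#### Proof

Tilt every round independently. The expectation of each product in (24) is then a power of $\mathcal L(\theta)$. Hence

$$\boldsymbol\pi(\theta)^{\mathsf T}\mathsf E_\theta\{\mathbf x_t\}=\psi(\theta).$$

Let $\mathbf v=\mathsf E\{\mathbf x_t\}-\mathbf x_*$ and $\bar x=\mathbf 1^{\mathsf T}\mathbf x_t/N$. Differentiating at zero gives

$$\Sigma=\boldsymbol\pi'(0)^{\mathsf T}\mathbf v+\mathsf{Cov}\{\bar x,Z\},$$

where the score $Z$ has variance $t\Sigma$. By (23) and the Cauchy–Schwarz inequality,

$$\sqrt\Sigma\le\sqrt{\frac{2\sigma\Lambda}N}\,\frac{\|\mathbf v\|}{\sqrt N}+\sqrt{t\,\mathsf{Var}\{\bar x\}}.$$

Since $\mathcal E^2\ge\|\mathbf v\|^2/N+\mathsf{Var}\{\bar x\}$, a second application of that inequality gives (25). $\blacksquare$

Assumptions (A1)–(A3) allow all links to be down between the rounds $\tau,2\tau,\ldots$. In that case $t$ in (25) is replaced by $\lfloor t/\tau\rfloor$. Choose $\mathbf a$ to be an eigenvector of $\mathcal L$ with eigenvalue $1/\Lambda$, scaled so that $\|\mathbf g\|^2=N\zeta^2$. Then error $\epsilon$ requires

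$$t\ge\frac{2\tau\sigma\Lambda}N(\rho-1).\tag{26}$$

For $\rho\ge2$, this matches the second term of (22) up to logarithmic factors, on every graph.

### B. Nonlinear Anonymous Algorithms

We now return to block failures, for which the intermediate rounds are available. Call an algorithm *anonymous* if all agents run the same deterministic program, whose inputs are the agent's own objective and its observations (7). The program may be nonlinear, with unlimited memory and message length.

Assume that $w_0$ is rational. Given rational success probabilities $p_{nm}\in(0,1)$, not necessarily symmetric, let $\boldsymbol\pi$ be the probability vector with $\boldsymbol\pi^{\mathsf T}\mathsf E\{\mathcal L_t\}=\mathbf 0$. It is positive and rational.

Form a *replica* network with $N_n$ copies of agent $n$, where $N_n$ is proportional to $\pi_n$. Each copy of $n$ hears each copy of $m$ with gain $Q_{t,nm}/N_m$. In the replica, every agent has equal mean incoming and outgoing gain, and the optimum is $\boldsymbol\pi^{\mathsf T}\mathbf a$. Call the replica *$\alpha$-close* if $|p_{nm}-p|<\alpha$ for all links.

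**Anonymous Lower Bound Theorem:** Consider block failures of length $\tau$, any anonymous algorithm, and any $\alpha>0$. Let $\mathcal E_t$ be the error after $t$ rounds. Then

$$\liminf_{t\to\infty}\ \frac t\tau\ \sup_{\alpha\text{-close replicas}}\mathcal E_t^2\ \ge\ \Sigma.\tag{27}$$

Moreover, if $\mathcal E_t$ decays geometrically on the original network, then the algorithm converges to a non-optimal point on some $\alpha$-close replica.

#### Proof

By induction over the rounds, every copy of $n$ has the state that agent $n$ would have in the original graph with the same link states. The squared error on the replica is therefore

$$\sum_n\pi_n\,\mathsf E\{(x_{t,n}-\boldsymbol\pi^{\mathsf T}\mathbf a)^2\}.$$

There are finitely many link histories up to time $t$, so this expression is continuous in the success probabilities. The supremum in (27) thus bounds it from above for all tilted laws with small $|\theta|$.

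Let $q$ be a smooth prior density on $[-\beta,\beta]$, vanishing at the endpoints, with finite Fisher information $I_q$. Let $I(\theta)$ be the Fisher information of one block. The van Trees inequality [24] gives, for each $n$,

$$\int\mathsf E_\theta\{(x_{t,n}-\psi(\theta))^2\}\,q(\theta)\,d\theta\ge\frac{\left(\int\psi'(\theta)q(\theta)\,d\theta\right)^2}{\lceil t/\tau\rceil\int I(\theta)q(\theta)\,d\theta+I_q}.$$

Multiply by $(t/\tau)\min_{|\theta|\le\beta}\pi_n(\theta)$ and sum over $n$. Let $t\to\infty$, and then $\beta\to0$. Since $\psi'(0)=I(0)=\Sigma$, we obtain (27).

For the last claim, suppose $\mathcal E_t^2=\mathcal O(e^{-c_1t})$ on the original network, with $c_1>0$. Since $\psi'(0)>0$, there are rational probabilities arbitrarily close to $p$ for which $\boldsymbol\pi^{\mathsf T}\mathbf a\ne x_*$. If they are close enough, the likelihood ratio of every history is at most $e^{c_1t/2}$. On the replica, the outputs then still converge in mean square to $x_*$, which is not its optimum. $\blacksquare$

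Replicas have correlated links, and their mean gains need not be symmetric. They may therefore fall outside (A2)–(A3). The theorem says that an anonymous algorithm cannot improve on $\tau\Sigma/t$ uniformly over these nearby networks, all of which are balanced on average.

### C. Summary and Comments

The factor $\sqrt{\kappa\Lambda}$ in the first term of (22) is already necessary with perfect links, on line networks, in the black-box model of [2]. The second term is necessary by (26). Table 1 evaluates both terms for some topologies.

| Topology | Acceleration term | Statistical term |
|---|---|---|
| Line | $N\sqrt{\min\{\kappa,\rho\}}$ | $N\rho$ |
| Square grid | $\sqrt{N\min\{\kappa,\rho\}}$ | $\rho$ |
| Bounded-degree expander | $\sqrt{\min\{\kappa,\rho\}}$ | $\rho/N$ |
| Complete graph | $\sqrt{\min\{\kappa,\rho\}}$ | $\rho/N^2$ |

*Table 1. The terms of (22), omitting $\tau$ and logarithms, for constant $p\in(0,1)$ and nominal weights inversely proportional to the largest degree.*

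## VII. Concluding Remarks

One-way link failures rule out linear convergence for linear algorithms, but they do not rule out acceleration. Under (A1)–(A3), with equal nominal weights and success probabilities bounded below, a momentum bank inside a proximal contraction attains the accelerated complexity plus a statistical term. That term cannot be reduced by a linear algorithm, beyond logarithmic factors. Bursts cost a factor $\tau$ in our bound, whereas ignoring them can cost DGD almost all of its data.

Three questions remain open. We do not know whether the factor $\sigma/\sqrt w$ is needed for very unequal weights. We have not optimized the number of local gradient evaluations. Finally, on well-connected graphs with block failures, it may be possible to remove $\tau$ from the first term.

## Appendix: Proof of the Ratchet Theorem

Constants in $\mathcal O(\cdot)$ may depend on $\tau$, but not on $N$, $n$ or $\gamma$. Define

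$$\mathbf G_r=\mathsf E\{(\mathbf I-\gamma\mathcal L_1)^r\},\qquad\mathbf G=\mathbf G_\tau.$$

For small $\gamma>0$, the matrix $\mathbf G$ is stochastic and irreducible, and $G_{nm}=0$ when $|n-m|>\tau$. Let $\boldsymbol\pi$ be its stationary distribution.

*Step 1: The limit.* For these objectives, (9) reads

$$\mathbf x_t=(1-\eta)\left(\mathbf I-\frac\gamma{1-\eta}\mathcal L_t\right)\mathbf x_{t-1}+\eta\mathbf a.$$

Let $\tilde{\mathbf G}_r$ be $\mathbf G_r$ with $\gamma$ replaced by $\gamma/(1-\eta)$. By independence of the blocks, $\mathsf E\{\mathbf x_{k\tau}\}$ converges to the solution $\mathbf m$ of

$$\mathbf m=(1-\eta)^\tau\tilde{\mathbf G}_\tau\mathbf m+\eta\sum_{r=0}^{\tau-1}(1-\eta)^r\tilde{\mathbf G}_r\mathbf a.\tag{28}$$

The entries of $\mathbf m$ are convex combinations of the $a_n$. As $\eta\downarrow0$, every accumulation point is fixed by $\mathbf G$, and hence is a constant vector. Multiplying (28) by the stationary distribution of $\tilde{\mathbf G}_\tau$ identifies the constant as $\bar{\boldsymbol\pi}^{\mathsf T}\mathbf a$, where

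$$\bar{\boldsymbol\pi}^{\mathsf T}=\frac1\tau\sum_{r=0}^{\tau-1}\boldsymbol\pi^{\mathsf T}\mathbf G_r.\tag{29}$$

*Step 2: The asymmetry of $\mathbf G$.* Write $-\mathcal L_1=\sum_{n\ne m}Q_{1,nm}\mathbf E_{nm}$, where $\mathbf E_{nm}=\mathbf e_n(\mathbf e_m-\mathbf e_n)^{\mathsf T}$. Let $\Delta_n=\mathcal L_{nn}$ and $v_{nm}=\mathsf{Var}\{Q_{1,nm}\}$. We have

$$\mathbf E_{nm}^2=-\mathbf E_{nm},\qquad-\mathbf E_{nm}\mathcal L\,\mathbf E_{nm}=(W_{mn}+\Delta_n)\mathbf E_{nm}.$$

The matrix $\mathbf V=-\sum v_{nm}\mathbf E_{nm}$ is symmetric. The gains are independent and their third central moments vanish. Hence $\mathsf E\{\mathcal L_1^2\}=\mathcal L^2+\mathbf V$, and

$$-\mathsf E\{\mathcal L_1^3\}=-\mathcal L^3-\mathcal L\mathbf V-\mathbf V\mathcal L+\sum_{n\ne m}v_{nm}(W_{mn}+\Delta_n)\mathbf E_{nm}.$$

Only the terms containing $\Delta_n$ are asymmetric. The binomial expansion of $\mathbf G$ therefore gives

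$$G_{nm}-G_{mn}=\binom\tau3\gamma^3v_{nm}(\Delta_n-\Delta_m)+\mathcal O(\gamma^4).\tag{30}$$

*Step 3: The stationary distribution.* For $n\ne m$, we have $G_{nm}=\tau\gamma W_{nm}+\mathcal O(\gamma^2)$. Stationarity implies $\pi_n(1-G_{nn})\ge\pi_{n\pm1}G_{n\pm1,n}$. So the ratios of neighboring entries of $\boldsymbol\pi$ are bounded above and below by positive constants.

Put $\beta=\max_n|\pi_{n+1}/\pi_n-1|$. The stationary flow across the cut between $n$ and $n+1$ is zero, which can be written

$$\sum_{i\le n<j}(\pi_j-\pi_i)G_{ji}=\sum_{i\le n<j}\pi_i(G_{ij}-G_{ji}).$$

Only the terms with $j-i\le\tau$ contribute. Dividing by $\tau\gamma W_{n,n+1}\pi_n$ and using (30),

$$\frac{\pi_{n+1}}{\pi_n}-1=\frac{(\tau-1)(\tau-2)}6\,\gamma^2\,\frac{v_{n,n+1}}{W_{n,n+1}}(\Delta_n-\Delta_{n+1})+\mathcal O(\gamma\beta+\gamma^3).$$

Taking the maximum over $n$ shows that $\beta=\mathcal O(\gamma^2)$ for small $\gamma$. The remainder is thus $\mathcal O(\gamma^3)$.

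The leading term vanishes unless $n\equiv0\pmod3$. For such $n$, we have $v_{n,n+1}=1/16$, $W_{n,n+1}=1/4$, and $\Delta_n-\Delta_{n+1}=1/4$. Any three consecutive links include exactly one of this kind. Hence, for $1\le n\le N-3$,

$$\frac{\pi_{n+3}}{\pi_n}=1+\frac{(\tau-1)(\tau-2)}{96}\gamma^2+\mathcal O(\gamma^3)\ge e^{\gamma^2/100},$$

provided that $\gamma_0$ is small enough. It follows that $\sum_{n\le N-3j}\pi_n\le e^{-j\gamma^2/100}$.

The matrices in (29) move probability by fewer than $\tau$ positions. Therefore

$$\sum_{n\le N-m}\bar\pi_n\le\exp\left(-\frac{\gamma^2(m-\tau-3)}{300}\right).$$

After reducing $\gamma_0$ if necessary, this is (10) with $c_0=1/300$. $\blacksquare$
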